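\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\hat\widehat
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\calX}{{\mathcal X}}

\begin{document}

\title{\bf Voronoi Density Convergence:\\ A Moment-Free Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of Wei and Chen's convergence theorem for the Voronoi density in skeleton clustering. The original proof invokes Chebyshev's inequality for the pointwise rate and Bernstein's inequality for the uniform rate. We obtain both rates from the ratio of two consecutive binomial probabilities, without computing a moment or quoting a concentration inequality. The same argument lowers the factor $\log k$ in the uniform rate to $\log k/\log\log k$, which is optimal among factors that depend only on the number of knots $k$. We also correct a constant in the accompanying clustering guarantee.
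\end{abstract}

\section{Introduction}

Density-based clustering looks for groups of observations that are separated by regions of low probability. Well-known examples are mean shift \citep{FH} and DBSCAN \citep{Ester}. Since a density is hard to estimate in many dimensions, \citet{WC} proposed \emph{skeleton clustering}, which summarizes $n$ observations by a graph on $k$ knots and estimates only one weight per edge. Their best-performing weight is the \emph{Voronoi density}. Their main theorem (Theorem~1 of that paper) says that its relative estimation error is $O_p(\sqrt{k/n})$ on each edge and $O_p(\sqrt{k/n}\,\log k)$ uniformly over the edges, in every dimension.

As Wei and Chen observe, this error is the relative error of a binomial count. They control one edge by Chebyshev's inequality and then start again with Bernstein's inequality to control all edges. We know of no other published proof of the theorem. The substance of the argument lies inside Bernstein's inequality, whose usual proof factorizes a moment generating function, bounds the exponential series, applies Markov's inequality, and tunes a free parameter. The textbook Chernoff bounds could be substituted, but they go through the same steps.

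Several other routes to binomial concentration are known; see the survey of \citet{Mulzer}. \citet{Kuszmaul} gives a combinatorial one that combines a maximal form of Chebyshev's inequality, stopping times, and a bound for sums of geometric variables. The oldest route is that of \citet{Bernoulli}, who proved the law of large numbers by following the decay of the binomial probabilities away from their peak; see \citet{Bolthausen} and \citet[Section~VI.3]{Feller}. The modern work closest to ours is by \citet{AB}. Their Lemma~2.1 derives one recursion for each tail from a size-bias coupling, and they iterate these recursions into product and Gamma-function bounds.

Our proof follows Bernoulli's route. Once a binomial count $N$ is at distance $r$ from its mean $np$, each further step outward divides its probability by at least $1+r/(np)$. Moving the outcomes at distance $2r$ or more inward by $r$ steps therefore multiplies their total probability by at least $(1+r/(np))^r$. The result cannot exceed one, so
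\[
\PP(|N-np|\ge 2r)\le \Big(1+\frac{r}{np}\Big)^{-r}.
\]
Taking $r$ to be a multiple of $\lceil\sqrt{np}\,\rceil$ gives both rates. The only ingredients are the formula for binomial probabilities, the inequality $(1+x)^w\ge 1+wx$, and the union bound.

The comparison of consecutive terms is Bernoulli's idea, and the iteration of a one-step tail recursion is found in \citet{AB}. We claim neither. Our contribution is to arrange them so that a single line of algebra covers both tails, both rates, and every growth rate of $n/k$, with no coupling to construct and no parameter to optimize.

\emph{Outline.}
Section~\ref{sec::framework} fixes the notation. Section~\ref{sec::theory} states the convergence theorem and the clustering guarantee, and Section~\ref{sec::conclusion} discusses their scope. The whole proof of the convergence theorem is Appendix~\ref{app::main}. The other appendices concern supplementary results and are not needed for it.

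\section{Skeleton and Edge Weights}\label{sec::framework}

\subsection{Knots and Edges}

We work in the setting of \citet[Section~4]{WC}. The observations $X_1,\dots,X_n$ are independent with a common distribution $\PP$ on $\calX\subset\RR^d$. The \emph{knots} $c_1,\dots,c_k$ are distinct, non-random points, and both they and their number may change with $n$. The Voronoi cell of $c_j$ consists of the points of $\calX$ to which no other knot is closer. Two knots form an \emph{edge} when their cells meet, and $E$ denotes the set of edges. Maxima and minima over pairs of knots range over $E$, the pairs to which the assumptions of \citet{WC} apply.

\subsection{Voronoi Density}

The points whose two nearest knots are $c_j$ and $c_\ell$ form the region
\[
A_{j\ell}=\big\{x\in\calX:\ \|x-c_i\|>\max\{\|x-c_j\|,\|x-c_\ell\|\}\ \text{ for all } i\ne j,\ell\big\}.
\]
Different edges have disjoint regions. Let $N_{j\ell}$ be the number of observations in $A_{j\ell}$. The Voronoi density and its estimator are
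\[
S^{VD}_{j\ell}=\frac{\PP(A_{j\ell})}{\|c_j-c_\ell\|},
\qquad
\hat S^{VD}_{j\ell}=\frac{N_{j\ell}/n}{\|c_j-c_\ell\|}.
\]
The edge length cancels from the relative error, which we denote by
\begin{equation}\label{eq::Delta}
\Delta_{j\ell}=\left|\frac{\hat S^{VD}_{j\ell}}{S^{VD}_{j\ell}}-1\right|
=\frac{|N_{j\ell}-n\PP(A_{j\ell})|}{n\PP(A_{j\ell})}.
\end{equation}

\section{Asymptotic Theory of the Voronoi Density}\label{sec::theory}

\subsection{Consistency}

One condition is needed.
\begin{itemize}
\item[\textbf{(B1)}] For some constant $c_0>0$, every edge satisfies $\PP(A_{j\ell})\ge c_0/k$.
\end{itemize}
It says that each region expects at least $c_0n/k$ observations. The condition of the same name in \citet{WC} also bounds the edge lengths from below. By \eqref{eq::Delta}, that part can be omitted.

\begin{thm}[Voronoi Density Convergence]\label{thm::VD}
Assume (B1). If $n\ge k/c_0$, then for every edge $(j,\ell)$ and every integer $m\ge1$,
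\begin{equation}\label{eq::tail}
\PP\left(\Delta_{j\ell}\ge 4m\sqrt{\frac{k}{c_0n}}\,\right)\le (1+m)^{-m}.
\end{equation}
Consequently, as $k\to\infty$ and $n/k\to\infty$,
\begin{align}
\Delta_{j\ell}&=O_p\left(\sqrt{\frac kn}\,\right)\quad\text{for each edge }(j,\ell),\label{eq::point}\\
\max_{(j,\ell)\in E}\Delta_{j\ell}&=O_p\left(\sqrt{\frac kn}\,\frac{\log k}{\log\log k}\right).\label{eq::unif}
\end{align}
In particular, the maximum is $O_p(\sqrt{k/n}\,\log k)$.
\end{thm}

Theorem~\ref{thm::VD} contains both conclusions of Theorem~1 in \citet{WC}. As in that paper, the dimension does not appear and $n/k$ may diverge arbitrarily slowly. The two rates are the same inequality \eqref{eq::tail}, read once with $m$ fixed and once with $m$ growing.

\begin{remark}\label{rem::sharp}
Under these hypotheses, $\log k/\log\log k$ cannot be replaced in \eqref{eq::unif} by any function of $k$ of smaller order. This follows from a classical occupancy result, as shown in Appendix~\ref{app::sharp}.
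\end{remark}

\subsection{Performance Guarantee}

Wei and Chen also apply their concentration bound to the recovery of clusters. For a level $u$, let $\calL(u)$ be the partition of the knots into connected components when only the edges with $S^{VD}_{j\ell}>u$ are kept. Fix $\tau>0$. The target is $\calL^*=\calL(\tau)$, and its estimate $\hat\calL$ is obtained by keeping the edges with $\hat S^{VD}_{j\ell}>\tau$. Their stability condition is the following.
\begin{itemize}
\item[\textbf{(P1)}] For some $\eps>0$, we have $\calL(u)=\calL^*$ whenever $\tau(1-\eps)<u<\tau(1+\eps)$.
\end{itemize}
Agreement is measured by the adjusted Rand index $ARI$ \citep{HA}, which equals one for identical partitions.

\begin{thm}[Adjusted Rand Index Guarantee]\label{thm::ARI}
Assume (B1) and (P1). With $p_{\min}=\min_{(j,\ell)\in E}\PP(A_{j\ell})$ and $\delta=\eps/(1+\eps)$,
\begin{equation}\label{eq::ARI}
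\PP\big\{ARI(\calL^*,\hat\calL)<1\big\}
\le k(k-1)\exp\left(-\frac{\frac12\delta^2p_{\min}\,n}{1-p_{\min}+\frac13\delta}\right).
\end{equation}
\end{thm}

The proof reuses the recursion behind Theorem~\ref{thm::VD}, so Bernstein's inequality is not needed here either. Theorem~2 of \citet{WC} states \eqref{eq::ARI} with $\eps$ in place of $\delta$. That version does not hold in general, because a relative error of $\delta$ already brings an edge of weight $\tau(1+\eps)$ down to the threshold. Appendix~\ref{app::counter} gives a counterexample with three knots. The correction does not affect their conclusion that the failure probability is exponentially small.

\section{Conclusion}\label{sec::conclusion}

Both convergence rates for the Voronoi density follow from one comparison of neighboring binomial probabilities, and this comparison also gives the optimal logarithmic factor. The argument uses no geometry, so it applies to any edge weight that is a fixed multiple of the frequency of a fixed region satisfying (B1). Like the original theorem, it treats the knots as non-random. Knots fitted to the same sample would need a different argument, since the counts would no longer be binomial. We have also not revisited the kernel-based Face and Tube densities studied in the appendices of \citet{WC}.

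\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs}

\subsubsection{Proof of Voronoi Density Convergence}\label{app::main}

\begin{proof}[Proof of Theorem~\ref{thm::VD}]
Fix an edge and write $N=N_{j\ell}$, $p=\PP(A_{j\ell})$, and $q=1-p$. We may assume $q>0$, since otherwise $\Delta_{j\ell}=0$ almost surely. Put
\[
b_i=\PP(N=i)=\binom ni p^iq^{n-i},\qquad T(t)=\PP(|N-np|\ge t).
\]
If $t>0$ and $np+t\le i<n$, then $n-i\le nq$, and so
\[
\frac{b_i}{b_{i+1}}=\frac{(i+1)q}{(n-i)p}=1+\frac{i-np+q}{(n-i)p}\ \ge\ 1+\frac{t}{npq}.
\]
Multiplying by $b_{i+1}$ and summing over these $i$ gives
$\PP(N\ge np+t)\ge(1+\frac{t}{npq})\,\PP(N\ge np+t+1)$.
Replacing $N$ by $n-N$ exchanges $p$ and $q$, so the lower tail has the same factor. Adding the two tails,
\begin{equation}\label{eq::step}
T(t)\ \ge\ \Big(1+\frac{t}{npq}\Big)\,T(t+1)\qquad\text{for all }t>0.
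\end{equation}

Let $w=\lceil\sqrt{np}\,\rceil$ and $r=mw$. For $t\ge r$, the factor in \eqref{eq::step} is at least $1+r/w^2=1+m/w$. Applying \eqref{eq::step} at $t=r,\dots,2r-1$ and using $(1+m/w)^w\ge1+m$, we get
\[
1\ \ge\ T(r)\ \ge\ \Big(1+\frac mw\Big)^{wm}\,T(2r)\ \ge\ (1+m)^m\,T(2r).
\]
By \eqref{eq::Delta}, $T(2r)$ is the probability that $\Delta_{j\ell}\ge 2r/(np)$. Since $np\ge c_0n/k\ge1$, we have $w\le2\sqrt{np}$, and hence $2r/(np)\le4m\sqrt{k/(c_0n)}$. This proves \eqref{eq::tail}.

Taking $m$ large and fixed gives \eqref{eq::point}. Taking $m=\lceil3\log k/\log\log k\rceil$ makes the right side of \eqref{eq::tail} equal to $k^{-3+o(1)}$, and a union bound over the at most $k^2$ edges gives \eqref{eq::unif}.
\end{proof}

\subsubsection{Proof of the Performance Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm::ARI}]
Suppose that $\eta=\max_{(j,\ell)\in E}\Delta_{j\ell}$ is smaller than $\delta$. Then, on every edge,
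\[
S^{VD}_{j\ell}>\frac{\tau}{1-\eta}
\quad\Longrightarrow\quad \hat S^{VD}_{j\ell}>\tau
\quad\Longrightarrow\quad S^{VD}_{j\ell}>\frac{\tau}{1+\eta}.
\]
Because $1/(1-\delta)=1+\eps$, both levels $\tau/(1\pm\eta)$ lie in the interval of (P1). The estimated graph is thus nested between two graphs whose components are $\calL^*$, and $\hat\calL=\calL^*$. It remains to bound $\PP(\eta\ge\delta)$. We may assume $p_{\min}<1$, since otherwise $\eta=0$ almost surely. This forces $k\ge3$, because $A_{12}=\calX$ when $k=2$.

Fix an edge and keep the notation of Appendix~\ref{app::main}, where \eqref{eq::step} was derived without any restriction on $n$. Set
\[
v=np(1-p_{\min})\ge npq,\qquad g(t)=\frac{t(t-1)}{2(v+t/3)}.
\]
For $t>0$,
\[
g(t+1)-g(t)=\frac{3t(6v+t+1)}{2(3v+t)(3v+t+1)}
\le\frac{3t(6v+t)}{2(3v+t)^2}
\le\frac{2t}{2v+t}
\le\log\Big(1+\frac tv\Big).
\]
The second inequality holds because $4(3v+t)^2-3(6v+t)(2v+t)=t^2$. The third is the midpoint bound for $\int_v^{v+t}dx/x$. On $(0,1]$ we have $g\le0$, so $T(t)\le e^{-g(t)}$ there, and \eqref{eq::step} extends this bound to all $t>0$ by induction.

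Put $\theta=\frac12\delta/(1-p_{\min}+\frac13\delta)$, so that $g(\delta np)=\theta(\delta np-1)$. The union bound gives
\[
\PP(\eta\ge\delta)\le |E|\,e^{\theta}\exp(-\theta\delta\, p_{\min}\,n).
\]
If $|E|\ge2$, disjointness of the regions gives $p_{\min}\le1/2$, so $e^\theta\le e^{3/5}<2$. If $|E|=1$, we use $e^\theta\le e^{3/2}<6$ and $k\ge3$. In both cases $|E|e^\theta\le k(k-1)$, which proves \eqref{eq::ARI}.
\end{proof}

\subsection{Additional Examples}

\subsubsection{Sharpness of the Logarithmic Factor}\label{app::sharp}

We prove Remark~\ref{rem::sharp} using the following fact \citep{RS}: if $K$ balls are placed independently and uniformly into $K$ bins, then the fullest bin holds $(1+o_p(1))\log K/\log\log K$ balls as $K\to\infty$.

Let $\PP$ be uniform on $[0,1]$ and let $c_j=(j-1)/(k-1)$ for $j=1,\dots,k$. Up to endpoints, the regions of the edges are the $k-1$ intervals between consecutive knots, so (B1) holds with constant~$1$. Write $L=\log k/\log\log k$ and let $a_k=o(L)$. We may assume $a_k\ge1$. Take $\lambda=\lceil\sqrt{L/a_k}\,\rceil$ and $n=\lambda(k-1)$, so that $n/k\to\infty$ and $L/\lambda\to\infty$.

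With probability tending to one, the first $k-1$ observations already place at least $L/2$ points in some region. On this event,
\[
\frac{\max_{(j,\ell)\in E}\Delta_{j\ell}}{a_k\sqrt{k/n}}
\ \ge\ \frac{L/(2\lambda)-1}{a_k\sqrt{k/n}}
\ \sim\ \frac12\Big(\frac{L}{a_k}\Big)^{3/4}\longrightarrow\infty .
\]
Hence the maximum is not $O_p(a_k\sqrt{k/n})$.

\subsubsection{The Margin in the Performance Guarantee}\label{app::counter}

Let $\PP$ be uniform on $[-1,1]$, with knots $-1,0,1$. The two edges have regions $[-1,0)$ and $(0,1]$. Both have Voronoi density $1/2$, and $p_{\min}=1/2$. (A minimum that included the non-adjacent pair would be zero and would make the bound vacuous.) Condition (P1) holds with $\tau=1/3$ and $\eps=1/2$, and $\calL^*$ is a single cluster. With $\eps$ in place of $\delta$, the right side of \eqref{eq::ARI} would be $6e^{-3n/32}$.

Let $n$ be a multiple of $10$. If exactly $0.3n$ observations are negative, the first edge is cut and $ARI(\calL^*,\hat\calL)=0$. By Stirling's formula, this event has probability
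\[
\binom{n}{0.3n}2^{-n}=e^{-(D+o(1))n},\qquad
D=0.3\log0.6+0.7\log1.4<0.083<\frac{3}{32}.
\]
This exceeds $6e^{-3n/32}$ for large $n$, so $\delta$ cannot be replaced by $\eps$ in Theorem~\ref{thm::ARI}.

\end{document}
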